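# Linear Time Gradient Selection Whenever the Decomposition Method Is Applicable

Claude

*Autonomous unpublished manuscript*

**Abstract.** The decomposition method solves a convex quadratic problem with $m$ bounded variables and equality constraints $Ax=d$ by changing at most $q$ variables at a time. Convergent selections of linear cost have been known for matrices with a fixed number of rows and for matrices which are decomposable by pairing. We show that, for each fixed $q$, a selection of expected cost $O(m)$ exists for *every* matrix for which working sets of size $q$ suffice at all. The induced method converges linearly for every positive semi-definite objective, and it obeys a polynomial iteration bound which involves neither the number nor the conditioning of the constraints. For large $q$ we give a deterministic interior variant whose amortized selection cost is $O(qm)$, the cost of one gradient update.

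## 1 Introduction

Training a support vector machine (SVM) means solving a convex quadratic problem $\mathcal P$ of the form

$$\min_x f(x):=\tfrac12x^\top Qx+c^\top x\quad\text{s.t.}\quad l\le x\le u,\ Ax=d, \tag{1}$$

where $Q\in\mathbb R^{m\times m}$ is positive semi-definite and $A\in\mathbb R^{n\times m}$. Usually $Q$ is too large to be stored. The decomposition method [1–3] therefore optimizes over a small working set of $q$ variables in each iteration. Updating the gradient then takes $O(qm)$ operations, and the choice of the next working set should not take much longer.

For one equality constraint, Lin [4] proved the convergence of the selection by sorted gradient entries. List [5] observed that the number of constraints is not the real obstacle. He extended the selection and its convergence proof to problems *decomposable by pairing*, which may have arbitrarily many constraints and are still solved with $q=2$. He later characterized the problems solvable by pairs and gave an efficient selection with a polynomial rate for them [6]. Rates for maximally violating pairs are proved in [7].

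A second line of work admits arbitrary $A$ and uses $q=n+1$. Building on Hush and Scovel [8], List and Simon [9] reach accuracy $\varepsilon$ from an initial error $\Delta_0$ after

$$O\big(n\,m^2LS^2/\varepsilon+m\log(\Delta_0/\varepsilon)\big) \tag{2}$$

iterations. Here $S=\max_i(u_i-l_i)$, and $L$ bounds the eigenvalues of the $q\times q$ principal submatrices of $Q$. Their selection solves a linear program in every iteration, and its running time is shown to be linear only for fixed $n$. The general rules in [10–12] likewise solve an auxiliary optimization problem over all variables.

Natural problems lie outside both classes. The $K$-class machine of Crammer and Singer [13], equipped with offsets, has one equation for each example and $K-1$ further ones. For $K\ge3$ pairs do not suffice, and $n$ grows linearly with $m$. Yet, as we will see, working sets of size $2K$ are enough.

### 1.1 Aim of this paper

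List [5] raised the question of when the decomposition method can be used for the general problem (1). We show that it can be run with a linear time selection and a polynomial rate whenever it can be used at all. Call $A$ *$q$-decomposable* if each minimal dependent set of its columns has at most $q$ elements.

1. If $A$ is not $q$-decomposable, no method with working sets of size $q$ solves all problems with this matrix from all starting points (Theorem 1).
2. If $A$ is $q$-decomposable, a most violating working set of size at most $q$ can be computed exactly in expected time $q^{O(q^3)}m$, after an initialization which depends on $A$ only (Theorem 2). This is our main result.
3. The induced method satisfies (2) without the factor $n$ and converges linearly, with no further assumption on $Q$ (Theorem 3).
4. If the iterates are kept inside the box by a barrier, an amortized selection cost of $O(qm)$ suffices for a bound close to (2) (Theorem 4). With $q=n+1$ this applies to every matrix.

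The core of Theorem 2 is that the solvability of a system $a\le A^\top h\le b$ can be decided in expected linear time if $q$ is fixed, although the number of unknowns is unbounded. Megiddo's theorem [14] covers a fixed number of unknowns. Near-linear algorithms for linear programs of bounded treedepth or treewidth [15, 16] apply after Lemma 2 below, and they also handle arbitrary linear objectives. However, the first loses a power of $\log m$ which grows with the depth, and the second loses logarithmic factors and returns approximate solutions.

Several tools are borrowed. Descent along minimal dependencies goes back to Rockafellar [17], and Theorem 1 is an easy consequence of his theory. Weighting by reciprocal distances to the bounds is Wallacher's idea (see [18]). Lemma 2 is a version of results of Seymour (see [19]) and Kardoš et al. [20]; see also [21]. Lemma 3 adapts a technique of Chan [22]. Section 5 combines the directions of the convex simplex method [23], barrier descent along cycles [24], and bases of locally maximal volume [25].

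## 2 Definitions and Notations

### 2.1 Notations

We write $A_i$ for the $i$-th column of $A$, $A_B$ for the submatrix with columns in $B$, and $e_i$ for the $i$-th unit vector. We assume that $A$ has rank $n<m$, that $l<u$ are finite, and that the feasible region $\mathcal R(\mathcal P)$ is not empty. Throughout, $q\ge2$ and $\min\emptyset=\infty$. Put

$$\Delta(x):=f(x)-\min_{\mathcal R(\mathcal P)}f,\qquad N(z):=\sum_i\sqrt{Q_{ii}}\,|z_i|,\qquad \Lambda:=\max_{x,y\in\mathcal R(\mathcal P)}N(x-y).$$

Since $|Q_{ij}|\le\sqrt{Q_{ii}Q_{jj}}$, we have $z^\top Qz\le N(z)^2$. Running times count exact operations on real numbers, including square roots, and accesses to entries of $Q$.

### 2.2 Selections, Decomposition and Circuits

As in [5], a *$q$-significant selection* assigns to each feasible $x$ a set $B(x)$ of at most $q$ indices which is empty exactly if $x$ is optimal.

**Algorithm 1 (Decomposition Method).** Start at some $x^0\in\mathcal R(\mathcal P)$. As long as $B(x^k)\neq\emptyset$, let $x^{k+1}$ minimize $f$ over the feasible points which agree with $x^k$ outside $B(x^k)$.

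If the algorithm stops, we regard the sequence as constant from then on.

**Definition 1.** A nonzero $z\in\ker A$ is *elementary* if its support is minimal under inclusion. The support is then called a *circuit*. The matrix $A$ is *$q$-decomposable* if all its circuits have at most $q$ elements.

A circuit determines its elementary vector up to a scalar. Every $z\in\ker A$ is a *conformal sum* of elementary vectors, which means that each nonzero entry of a summand has the sign of the corresponding entry of $z$ [17].

## 3 Gradient Selection

We first determine the matrices for which a selection can exist (Sec. 3.1) and define ours (Sec. 3.2). We then show how to compute it (Secs. 3.3 and 3.4).

### 3.1 Pairing and $q$-Decomposability

Every matrix is $(n+1)$-decomposable, and the 2-decomposable matrices are those decomposable by pairing. The nonzero columns of the latter fall into classes of parallel vectors with linearly independent representatives.

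If $k$ arbitrary rows are added to a 2-decomposable matrix, the result is $(2k+2)$-decomposable. Indeed, a circuit $C$ of the new matrix cannot meet an old class in exactly one index. Its rank $|C|-1$ is therefore at most $|C|/2+k$. This gives $q=2K$ for the multi-class machine above.

**Theorem 1.** *If $A$ is not $q$-decomposable, there is a strictly convex problem (1) with matrix $A$ and a non-optimal feasible point which no working set of size at most $q$ can change.*

*Proof.* Let $z$ be elementary with support $C$, where $|C|>q$. Take the identity for $Q$, and let $d=0$ and $u_i=1$ for all $i$. Put $l_i=-1$, $c_i=-z_i$ for $i\in C$, and $l_i=0$, $c_i=M$ otherwise. The point $0$ is not optimal, because $z$ is a feasible descent direction.

An elementary $w$ with at most $q$ nonzero entries is not supported in $C$. If it is a feasible direction at $0$, it is nonnegative outside $C$ and has a positive entry there. Up to positive scaling there are finitely many such $w$, so for large $M$ all of them satisfy $c^\top w>0$. Every feasible $y\ne0$ with at most $q$ nonzero entries is a conformal sum of such vectors. Hence $f(y)>f(0)$. □

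### 3.2 KKT-Violating Circuits

The following form of Farkas' lemma is due to Rockafellar [17].

**Lemma 1.** *Let $a_i\le b_i$, where $a_i=-\infty$ and $b_i=\infty$ are allowed. The system $a_i\le A_i^\top h\le b_i$, $i\in E$, is solvable iff every elementary $z$ supported in $E$ satisfies*

$$\sum_{z_i>0}z_ib_i+\sum_{z_i<0}z_ia_i\ge0. \tag{3}$$

*Proof.* By Farkas' lemma, solvability is equivalent to (3) for all $z\in\ker A$ supported in $E$. The left side of (3) is additive over conformal sums. □

Fix a feasible $x$ and let $g=\nabla f(x)$. For $t\ge0$ define the tolerances

$$\alpha_i(t):=\frac{t^2}{x_i-l_i}+t\sqrt{Q_{ii}},\qquad \beta_i(t):=\frac{t^2}{u_i-x_i}+t\sqrt{Q_{ii}}.$$

A tolerance with vanishing denominator is $\infty$, also for $t=0$. Consider the following system in the unknown $h$:

$$-\beta_i(t)\le g_i-A_i^\top h\le\alpha_i(t),\qquad i=1,\dots,m. \tag{4}$$

For $t=0$ these are the KKT conditions. Apply Lemma 1 with $a_i=g_i-\alpha_i(t)$ and $b_i=g_i+\beta_i(t)$. Condition (3) is void unless $z$ is a feasible direction at $x$, and then it reads

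$$-g^\top z\le t^2W(z)+tN(z),\qquad W(z):=\sum_{z_i>0}\frac{z_i}{u_i-x_i}+\sum_{z_i<0}\frac{|z_i|}{x_i-l_i}>0. \tag{5}$$

**Definition 2.** The *violation* of an elementary feasible direction $z$ is the least $t\ge0$ satisfying (5). Let $\tau(x)$ be the largest violation, or $0$ if there is no such direction. If $\tau(x)=0$, put $B(x):=\emptyset$. Otherwise let $B(x)$ be the support of any direction with violation $\tau(x)$. We call this the *circuit selection*.

By Lemma 1, system (4) is solvable iff $t\ge\tau(x)$. Hence the circuit selection is $q$-significant for $q$-decomposable $A$. Its subproblems are one-dimensional and can be solved in closed form. The difficulty is that there may be $\Theta(m^q)$ circuits to choose from.

**Theorem 2.** *Let $A$ be $q$-decomposable. After an initialization which depends only on $A$ and takes time polynomial in $m$, with an exponent independent of $q$, each of the following tasks can be carried out without error in expected time $q^{O(q^3)}m$:*

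*(a) given $a\le b$, decide whether $a\le A^\top h\le b$ is solvable;*

*(b) given a feasible $x$ and $\nabla f(x)$, compute $\tau(x)$ and $B(x)$.*

### 3.3 A Forest of Representatives

Under pairing, the multipliers can be chosen separately for each class. For $q>2$ we replace the list of class representatives by a shallow forest. A *basis* is a set $I$ of $n$ indices with $A_I$ invertible. Its *tableau* is $T=A_I^{-1}A$, with rows indexed by $I$.

**Lemma 2.** *Let $A$ be $q$-decomposable. In polynomial time one can compute a basis $I$ and a rooted forest on $I$ with the following properties. Each path descending from a root has at most $q(q-1)/2$ nodes, and the support of each column of the tableau lies on one such path.*

*Proof.* For a subspace $U\subseteq\mathbb R^n$, the words "modulo $U$" refer to the images of the columns in $\mathbb R^n/U$. Thus a dependency modulo $U$ is a vector $z$ with $Az\in U$.

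We use the following standard facts [26]. In a finite family of vectors, "being equal or lying in a common circuit" is an equivalence relation on the indices. Its classes are called components. Their spans form a direct sum, and they can be found by Gaussian elimination. A family with one component is called connected.

*Construction.* The procedure $\mathrm{Split}(K,U,C)$ receives a set $K$ with $|K|\ge2$ which is connected modulo $U$, and a circuit $C\subseteq K$ modulo $U$.

1. Put all but one element of $C$ into $I$, arranged as a chain. Let $U'=U+\operatorname{span}A_C$.
2. Discard the indices $i\in K$ with $A_i\in U'$. Divide the rest into components modulo $U'$.
3. In each component $K'$ choose a circuit $C'$ modulo $U'$ whose dependency $c'$ satisfies $Ac'\notin U$. Call $\mathrm{Split}(K',U',C')$ and attach its chain below the present one.

The circuit in step 3 exists. Some circuit $Z\subseteq K$ modulo $U$ meets both $K'$ and $C$. Let $z'$ be the restriction of its dependency to $K'$. The direct sum property gives $Az'\in U'$, and the minimality of $Z$ gives $Az'\notin U$. Gaussian elimination yields circuit dependencies spanning all dependencies of $K'$ modulo $U'$, so one of these can serve as $c'$. Since no column of $K'$ vanishes modulo $U'$, it also follows that $|K'|\ge2$.

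We start from the components of the nonzero columns of $A$. A singleton becomes an isolated root. For every other component $K$ we call $\mathrm{Split}(K,\{0\},C)$ with any circuit $C\subseteq K$.

The chain of a call is a basis of $U'/U$. By induction and the direct sum property, the indices chosen by a call and its descendants form a basis of the span of $A_K$ modulo $U$. Hence $I$ is a basis, and there are at most $n$ calls. A discarded column lies in $U'$, which is spanned by the chains from the root down to the current call. This proves the claim about supports.

*Height.* Consider $k$ nested calls, beginning at a root, with circuits $C_1,\dots,C_k$ and dependencies $c^1,\dots,c^k$. Put $U_0=\{0\}$ and $U_s=U_{s-1}+\operatorname{span}A_{C_s}$. The sets $C_s$ are disjoint, $Ac^s\in U_{s-1}$, and $Ac^s\notin U_{s-2}$ for $s\ge2$.

For $s=k,\dots,1$ we construct a circuit $Z_s\subseteq C_s\cup\dots\cup C_k$ modulo $U_{s-1}$, with dependency $z^s$, such that

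$$|Z_s|\ge|C_k|+k-s,\qquad Az^s\notin U_{s-2}\ \text{ if }s\ge2.$$

Take $Z_k=C_k$. Given $Z_{s+1}$, we have $Az^{s+1}\in U_s\setminus U_{s-1}$. So there is a $v$ supported in $C_s$ with $A(z^{s+1}+v)\in U_{s-1}$, and $v$ is not a multiple of $c^s$. The ratios $-v_i/c^s_i$, $i\in C_s$, thus take at least two values. For each such value $\lambda$, the vector

$$w=z^{s+1}+v+\lambda c^s$$

is a dependency modulo $U_{s-1}$. Its support consists of $Z_{s+1}$ and a nonempty proper subset of $C_s$.

This support is a circuit. To see it, let $w'$ be any dependency modulo $U_{s-1}$ supported there. Reducing modulo $U_s$ shows that $w'$ agrees on $Z_{s+1}$ with a multiple of $w$. The difference is a dependency modulo $U_{s-1}$ on a proper subset of $C_s$, and so it vanishes.

If $s\ge2$, the vectors $Aw$ for two values of $\lambda$ differ by a nonzero multiple of $Ac^s\notin U_{s-2}$. One of them therefore lies outside $U_{s-2}$, and we take the corresponding $w$ as $z^s$. For $s=1$ either value will do.

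Finally, $Z_1$ is a circuit of $A$, whence $|C_k|+k-1\le q$. The $k$-th chain thus has at most $q-k$ nodes. Summing over $k$ completes the proof. □

### 3.4 Selection Algorithm

We will fix the multipliers from the roots downwards. Each of them requires an exact one-dimensional search, and the search may cost only a constant factor.

Let $E$ be a set of constraints depending on a parameter $t\ge0$. For $G\subseteq E$ let $J(G)$ be the set of those $t\ge0$ for which the constraints in $G$ have a common solution.

**Lemma 3.** *Suppose that the following conditions hold, where $\theta\ge1$.*

*(i) For $|C|\le q$, the set $J(C)$ is a closed interval, possibly empty or unbounded, which can be computed in time $q^{O(q)}$.*

*(ii) Each $J(G)$ is the intersection of the sets $J(C)$ with $C\subseteq G$ and $|C|\le q$.*

*(iii) Whether $t\in J(G)$ can be decided in expected time $\theta|G|$.*

*Then $\min J(E)$ can be computed in expected time $q^{O(q)}\theta|E|$. If it is positive and finite, one also obtains a set $C$ with $|C|\le q$ and $\min J(C)=\min J(E)$.*

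Put $\gamma=16q^3$. We set a global variable $t$ to $0$ and call the following procedure with $G=E$.

**Algorithm 2 ($\mathrm{Raise}(G)$).**

1. If $t\in J(G)$, return.
2. If $|G|\le\gamma$, compute $J(G)$ from (i) and (ii). If $J(G)\cap[t,\infty)=\emptyset$, abort the whole search. Otherwise set $t\leftarrow\min J(G)$, record a $C\subseteq G$ with $|C|\le q$ and $\min J(C)=t$, and return.
3. Divide $G$ into $\gamma$ groups of size at most $\lceil|G|/\gamma\rceil$. Call $\mathrm{Raise}(G')$ for all unions $G'$ of $q$ groups, in uniformly random order.

*Proof of Lemma 3.* Define $\operatorname{low}(G):=\max\{\min J(C)\mid C\subseteq G,\ |C|\le q\}$. If $J(G)\neq\emptyset$, this equals $\min J(G)$.

Since $J(G)$ is an interval, step 2 can only increase $t$, and it preserves $J(E)\subseteq[t,\infty)$. An abort therefore implies $J(E)=\emptyset$. Moreover, $t\ge\operatorname{low}(G)$ whenever $\mathrm{Raise}(G)$ returns. This is clear in steps 1 and 2. In step 3 it follows by induction, because each $C$ lies in one of the unions.

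Consequently, if $J(E)\ne\emptyset$, the search ends with $t=\min J(E)$, and the last recorded set is as required. One final test of $t\in J(E)$ detects the case $J(E)=\emptyset$.

To bound the time, say that a call is *active* if it gets past step 1. We claim that an active call entered with $t\ge\operatorname{low}(G)$ leads to an abort. In this situation some $J(C)$ lies entirely to the left of $t$, and it remains so. Step 2 then aborts. In step 3, unless an abort occurs earlier, a union containing $C$ is reached. Its call is of the same kind, and the claim follows by induction.

Hence every active subcall in step 3, with at most one exception, has $\operatorname{low}(G')>t$. Its value $\operatorname{low}(G')$ then strictly exceeds that of all earlier unions. For the $j$-th union in a random order this has probability at most $1/j$. There are at most $\gamma^q$ unions, so the expected number of active subcalls is at most $2+q\ln\gamma\le4q^2$. Each union has at most $2q|G|/\gamma=|G|/(8q^2)$ elements.

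Let $V(s)$ be the supremum of the expected cost of steps 2 and 3, over all $G$ with $|G|\le s$ and all values of $t$ on entry. Then $V(s)\le q^{O(q)}$ for $s\le\gamma$. Each subcall uses fresh randomness, so for larger $s$

$$V(s)\le q^{O(q)}\theta s+4q^2\,V\!\left(\frac{s}{8q^2}\right).$$

The resulting geometric series has ratio $1/2$, and $V(s)\le q^{O(q)}\theta s$. □

*Proof of Theorem 2.* The initialization computes the forest and the tableau $T$ of Lemma 2. With $y=A_I^\top h$ we have $A_i^\top h=T_i^\top y$. Let roots have depth 1 and put $H=q(q-1)/2$. For $0\le j\le H$ let $T^{(j)}$ arise from $T$ by deleting the rows of all nodes of depth at most $j$.

Each $T^{(j)}$ is $q$-decomposable. Indeed, let $P\subseteq I$ be the set of deleted nodes, and let $z$ be elementary for $T^{(j)}$ with at least two nonzero entries. The columns indexed by $P$ vanish in $T^{(j)}$, so $z$ vanishes on $P$. In $T$ these columns are the unit vectors of the deleted rows, so suitable entries on $P$ turn $z$ into a vector of $\ker T=\ker A$. Some conformal elementary summand of that vector is nonzero outside $P$. Its part outside $P$ lies in $\ker T^{(j)}$ and is supported in $\operatorname{supp}z$. By minimality the two supports coincide, and thus $|\operatorname{supp}z|\le q$.

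(a) We show by descending induction on $j$ that every system

$$a_i\le (T^{(j)}_i)^\top y\le b_i,\qquad i\in G,$$

can be decided in expected time $\theta_j|G|$, where $\theta_H=O(1)$ and $\theta_j\le q^{O(q)}\theta_{j+1}$. For $j=H$ there are no unknowns, and we check $a_i\le0\le b_i$.

For $j<H$, constraints with a zero vector are checked in the same way. Every other constraint involves only one of the subtrees rooted at depth $j+1$. Using a table prepared in the initialization, we distribute the constraints among these subtrees in time $O(|G|)$. Different subtrees share no unknown and are treated separately.

Consider a subtree with root $e$ and constraint set $E$. Substituting $y_e=t$ gives a system for $T^{(j+1)}$ with bounds $a_i-T_{ei}t$ and $b_i-T_{ei}t$. By Lemma 1, the solvability of any subsystem is described by affine inequalities in $t$, at most two for each circuit of $T^{(j+1)}$ contained in it. This gives (ii) of Lemma 3, and (i) follows by enumerating the circuits inside $C$. The induction hypothesis gives (iii) with $\theta=\theta_{j+1}+O(q)$.

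Lemma 3 thus decides whether there is a solution with $y_e\ge0$. A second run with $y_e=-t$ settles the other sign. Summing over the subtrees proves the recursion. Hence $\theta_0\le q^{O(qH)}=q^{O(q^3)}$.

(b) Apply Lemma 3 once more, now to system (4). Conditions (i) and (ii) follow from Lemma 1 and (5), since each violation is found by solving a quadratic equation. Condition (iii) was established in (a). We obtain $\tau(x)$. If it is positive, we also obtain a set of at most $q$ indices which supports a direction of violation $\tau(x)$, and this direction is found by enumeration. □

The same proof works if all finite tolerances are replaced by $t$. It then finds the elementary feasible direction of steepest descent in the 1-norm, the direct analogue of the maximally violating pair.

## 4 Convergence of the decomposition method

**Theorem 3.** *For every problem (1), every feasible $x^0$ and every way of breaking ties, Algorithm 1 with the circuit selection satisfies $\Delta(x^k)\le\varepsilon$ whenever $0<\varepsilon\le\Delta(x^0)$ and*

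$$k\ge\frac{8\Lambda^2}{\varepsilon}+4m\ln\frac{\Delta(x^0)}{\varepsilon}. \tag{6}$$

*Moreover, there is a $\vartheta>0$ depending only on $\mathcal P$ such that $\Delta(x^k)\le(1-\vartheta)^k\Delta(x^0)$ for all $k$. Both statements remain true if the working sets are enlarged arbitrarily.*

Note that $\Lambda^2\le m^2LS^2$ in the notation of (2).

### 4.1 Technical Lemmata

**Lemma 4.** *Let $x$ be feasible and not optimal, let $x^+$ be the next iterate, and put $\tau=\tau(x)$. For every optimal $x^*$,*

$$f(x)-f(x^+)\ge\tau^2/2\qquad\text{and}\qquad\Delta(x)\le m\tau^2+\tau N(x-x^*).$$

*Proof.* Scale the selected direction $z$ so that $-g^\top z=\tau^2$. Equality holds in (5) at $t=\tau$, so $W(z)+N(z)/\tau=1$. From $W(z)\le1$ we see that $x+z$ is feasible. From $N(z)\le\tau$ we get

$$f(x^+)\le f(x+z)\le f(x)-\tau^2+\tau^2/2.$$

Next let $h$ solve (4) for $t=\tau$, and put $r=g-A^\top h$. By convexity, $\Delta(x)\le g^\top(x-x^*)=r^\top(x-x^*)$. If $x_i>x_i^*$, then $x_i-x^*_i\le x_i-l_i$, and therefore

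$$r_i(x_i-x_i^*)\le\alpha_i(\tau)(x_i-x_i^*)\le\tau^2+\tau\sqrt{Q_{ii}}\,|x_i-x_i^*|.$$

For $x_i<x_i^*$ the same bound follows with $\beta_i$. Summing over $i$ proves the lemma. □

The next fact is well known; compare [27].

**Lemma 5.** *There is a $\kappa>0$ such that for each feasible $x$ some optimal $x^*$ satisfies $N(x-x^*)^2\le\kappa\Delta(x)$.*

*Proof.* Fix an optimal $\bar x$. For feasible $x$ both terms in

$$\Delta(x)=\nabla f(\bar x)^\top(x-\bar x)+\tfrac12\|Q^{1/2}(x-\bar x)\|_2^2$$

are nonnegative. The optimal set is therefore cut out of $\mathcal R(\mathcal P)$ by the linear equations $\nabla f(\bar x)^\top(x-\bar x)=0$ and $Q^{1/2}(x-\bar x)=0$. By Hoffman's theorem [28], the distance to the solution set of a solvable linear system is at most a constant times the residual. Here the residual is at most $\Delta(x)+\sqrt{2\Delta(x)}$, and $\Delta$ is bounded on $\mathcal R(\mathcal P)$. □

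### 4.2 Convergence Proof

By Lemma 4, one of $m\tau^2$ and $\tau N(x-x^*)$ is at least $\Delta(x)/2$. Hence

$$\Delta(x)-\Delta(x^+)\ge\min\left\{\frac{\Delta(x)}{4m},\ \frac{\Delta(x)^2}{8N(x-x^*)^2}\right\}. \tag{7}$$

Each iteration before optimality thus multiplies $\Delta$ by at most $1-1/(4m)$, or else $\Lambda>0$ and it increases $1/\Delta$ by at least $1/(8\Lambda^2)$. Under (6), there are at least $4m\ln(\Delta(x^0)/\varepsilon)$ iterations of the first kind or more than $8\Lambda^2/\varepsilon$ of the second. In both cases $\Delta(x^k)\le\varepsilon$.

Choosing $x^*$ in (7) according to Lemma 5 gives the linear rate with $\vartheta=\min\{1/(4m),1/(8\kappa)\}$. The only property of $x^+$ used was $f(x^+)\le f(x+z)$, and it persists for larger working sets. □

## 5 A Selection at the Cost of a Gradient Update

The constant in Theorem 2 is far too large for practice, and there is an obstacle to making it polynomial. For $l=0$ and $d=0$, the point $0$ is optimal iff $A^\top h\le c$ is solvable. A significant selection with cost polynomial in $q$ and $m$ would thus decide arbitrary linear inequalities with polynomially many real operations. This is essentially Smale's ninth problem. We avoid the obstacle by staying away from the boundary of the box.

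### 5.1 Selection Algorithm

Let $\sigma_1(x),\dots,\sigma_{2m}(x)$ be the slacks $x_i-l_i$ and $u_i-x_i$. Assume that we are given:

- a feasible $x^0$ with positive slacks, together with $\nabla f(x^0)$ and some tableau of $A$;
- an $L\ge0$ with $z^\top Qz\le L\|z\|_2^2$ for all elementary $z$, for example $q\max_iQ_{ii}$;
- an upper bound $D$ on the 1-norm diameter of $\mathcal R(\mathcal P)$, and a number $\bar\Delta\ge\max\{\Delta(x^0),\varepsilon\}$.

Let $\rho\in(0,\frac12]$ satisfy $\sigma_k(x^0)\ge\rho\,\sigma_k(y)$ for all $k$ and all feasible $y$. One can always arrange $\rho=1/(2m)$ by a preprocessing of the constraints: remove the variables which stay at a bound throughout $\mathcal R(\mathcal P)$, and average maximizers of the remaining slacks.

For $\mu>0$ put

$$F_\mu(x):=f(x)-\mu\sum_k\ln\sigma_k(x),\qquad\delta_i:=\min\{x_i-l_i,\ u_i-x_i,\ \sqrt{\mu/L}\},$$

where the last entry is $\infty$ if $L=0$. For a basis $I$ with tableau $T$ and for $j\notin I$, the vector

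$$z^j:=\delta_j\Big(e_j-\sum_{i\in I}T_{ij}e_i\Big)$$

is elementary. In particular, *every* tableau of a $q$-decomposable matrix has fewer than $q$ nonzero entries in each column.

**Algorithm 3.**

1. Set $x\leftarrow x^0$ and $\mu\leftarrow\bar\Delta/m$. Go through the rows of the tableau once, pivoting in each row $i$ on an entry which maximizes the current value of $|T_{ij}|\delta_j$.
2. While there are $i\in I$ and $j\notin I$ with $|T_{ij}|\delta_j>2\delta_i$, pivot so that $j$ replaces $i$ in $I$.
3. Compute $p_j=\nabla F_\mu(x)^\top z^j$ for all $j\notin I$, and choose $j$ with maximal $|p_j|$.
4. If $|p_j|>\mu/2$, make the *move* $x\leftarrow x-\operatorname{sign}(p_j)\,z^j/(40q)$ and go to 2.
5. If $5m\mu+D\sqrt{\mu L}\le2\varepsilon$, return $x$. Otherwise halve $\mu$ and go to 2.

Each move changes at most $q$ variables. In contrast to Algorithm 1, it decreases $F_\mu$ and need not decrease $f$.

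**Theorem 4.** *Let $A$ be $q$-decomposable and put*

$$\bar k:=\frac{qLD^2}{\varepsilon}+qm\ln\frac{\bar\Delta}{\rho\varepsilon}.$$

*Algorithm 3 returns a feasible $x$ with $\Delta(x)\le\varepsilon$ after $O(\bar k)$ moves and $O(\bar k+n\log n)$ pivots. It needs $O(qm(\bar k+n\log n))$ operations and $O(qm)$ memory.*

For $q=n+1$ and $D=mS$, the first term of $\bar k$ has the order of the first term of (2). The linear program solved in each iteration of [9] is replaced by a constant amortized number of passes over a tableau. For $Q=0$ only the logarithmic term of $\bar k$ remains.

### 5.2 Technical Lemmata

**Lemma 6.** *A move keeps all slacks positive and decreases $F_\mu$ by at least $\mu/(160q)$. It changes the vector $(\ln\delta_i)_i$ by at most $1/10$ in the 1-norm.*

*Proof.* The displacement $w$ is elementary, and step 2 ensures $|w_i|\le\delta_i/(20q)$. Hence $w^\top Qw\le\mu/(400q)$. At most $2q$ slacks change, each by a factor $1+\eta$ with $|\eta|\le1/(20q)$. Using $-\ln(1+\eta)\le-\eta+\eta^2$ we obtain

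$$F_\mu(x+w)-F_\mu(x)\le-\frac{\mu}{80q}+\frac{\mu}{800q}+\frac{\mu}{200q}=-\frac{\mu}{160q}.$$

At most $q$ of the numbers $\ln\delta_i$ change, each by at most $1/(10q)$. □

**Lemma 7.** *Suppose that step 5 is reached. Let $y$ be feasible and put $\xi_k=\sigma_k(y)/\sigma_k(x)$. Then*

$$f(x)-f(y)+\frac\mu2\sum_k\xi_k\le\frac12\Big(5m\mu+D\sqrt{\mu L}\Big).$$

*Proof.* Choose $h$ such that $r=\nabla F_\mu(x)-A^\top h$ vanishes on $I$. For $j\notin I$ we have $r_j=p_j/\delta_j$. Let $\sigma_{k(j)}(x)$ be the smaller slack of $x_j$. Then, for all $j$,

$$|r_j|\le\frac{\mu}{2\sigma_{k(j)}(x)}+\frac{\sqrt{\mu L}}2,\qquad\frac{|x_j-y_j|}{\sigma_{k(j)}(x)}=|1-\xi_{k(j)}|\le1+\xi_{k(j)}.$$

Therefore $r^\top(x-y)\le\frac\mu2(m+\sum_k\xi_k)+\frac12D\sqrt{\mu L}$. The claim follows by inserting this into

$$f(x)-f(y)\le\nabla f(x)^\top(x-y)=r^\top(x-y)+\mu\sum_k(1-\xi_k).\qquad\square$$

### 5.3 Proof of Theorem 4

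Lemma 7 with an optimal $y$ shows that the returned point has $\Delta(x)\le\varepsilon$.

*Moves.* A *phase* is a maximal period with constant $\mu$. In the first phase $F_\mu$ can decrease by at most $\bar\Delta+2m\mu\ln(1/\rho)$. By Lemma 6 this allows $O(qm\ln(1/\rho))$ moves.

Now suppose that $\mu$ is halved at the point $x$. Since $\ln\xi\le\xi$, Lemma 7 gives

$$F_{\mu/2}(x)-F_{\mu/2}(y)=f(x)-f(y)+\frac\mu2\sum_k\ln\xi_k\le\frac12\Big(5m\mu+D\sqrt{\mu L}\Big)$$

for every feasible $y$ with positive slacks. The next phase thus has $O(qm+qD\sqrt{L/\mu})$ moves.

A halving requires $\mu>\mu_*:=\min\{\varepsilon/(5m),\ \varepsilon^2/(LD^2)\}$. The number $\Phi$ of phases therefore satisfies

$$\Phi\le2+\log_2\frac{\bar\Delta}{\varepsilon}+\log_2\max\Big\{5,\frac{LD^2}{m\varepsilon}\Big\},$$

and so $qm\Phi=O(\bar k)$. The terms $D\sqrt{L/\mu}$ form a geometric series whose sum is $O(D\sqrt{L/\mu_*})=O(m+LD^2/\varepsilon)$. Altogether there are $O(\bar k)$ moves.

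*Pivots.* Define

$$\operatorname{vol}(I):=|\det A_I|\prod_{i\in I}\delta_i,\qquad\Psi:=\max_{I'}\ln\frac{\operatorname{vol}(I')}{\operatorname{vol}(I)}\ge0,$$

where $I'$ ranges over all bases.

After step 1 we have $\Psi\le\ln n!$. To see this, record each row at the time of its pivot. The recorded rows arise from $A$ by invertible row operations. Multiply column $j$ by $\delta_j$ for each $j$, and divide each row by its scaled pivot entry. All entries are now at most 1 in absolute value, so every $n\times n$ minor is at most $n!$ in absolute value. The chosen columns form a triangular matrix with unit diagonal, which gives the bound.

A pivot in step 2 multiplies $\operatorname{vol}(I)$ by $|T_{ij}|\delta_j/\delta_i>2$, and so it lowers $\Psi$ by more than $\ln2$. A change of $\delta$ raises $\Psi$ by at most the 1-norm of the change of $(\ln\delta_i)_i$. This is at most $1/10$ for a move and at most $m$ for a halving. The number of pivots is therefore $O(n\log n+\bar k+m\Phi)=O(\bar k+n\log n)$.

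*Cost.* We store the tableau by sparse columns. A pivot combines each column with the pivot column in $O(q)$ operations. The search in step 2, the computation of all $p_j$, and the update of $\nabla f$ after a move also take $O(qm)$ operations each. □

## 6 Final remarks and open problems

For a fixed working set size, the matrices for which the decomposition method can always succeed are exactly those for which it admits a selection of expected linear cost with a polynomial rate. A bounded number of constraints and decomposability by pairing are two special cases of this one condition.

Our selections use the distances to the bounds as well as the gradient, so Theorem 3 makes no statement about the rule of [5] itself. All running times refer to exact arithmetic, and we have not studied the numerical behaviour of Algorithm 3.

We do not know whether Theorem 2 can be made deterministic, or whether its constant can be lowered to $2^{O(q)}$. It would also be interesting to know whether a whole linear program with a $q$-decomposable matrix can be solved in linear time. Lemma 3 does not give this, since the optimal value is in general not determined by $q$ columns.
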